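# Universality and PPAD-Hardness without Linear Utilities When One Consumer Violates Square-Root Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider exchange economies built from single-minded traders and copies of one fixed consumer, where a copy may relabel the goods and change their units. The consumer's excess demand is assumed to be single-valued and continuous. Suppose that it is not monotone in the square roots of the prices. We prove that such economies, with auxiliary goods, approximate every nonempty compact set of positive price vectors as their set of equilibrium prices, and that finding an equilibrium to inverse polynomial accuracy is PPAD-hard. In the monotone case the equilibrium set is connected and, under Lipschitz and computability assumptions, an approximate equilibrium can be found in polynomial time. For single-valued demand, this removes the linear utilities from the hardness theorem of Chen, Paparas and Yannakakis, as they asked. The main tool is a Browder–Tikhonov regularization whose parameter is close to its critical value.

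**Keywords:** Walrasian equilibrium, regularization, equilibrium price sets, PPAD

## 1. Introduction

Let $E:\mathbb R^n_>\to\mathbb R^n$ be the excess demand of an exchange economy, and let $K\subseteq\mathbb R^n_>$ be a box. The Walrasian equilibrium problem is the variational inequality (VI) of finding $p^*\in K$ such that

$$\langle -E(p^*),p-p^*\rangle\ge0,\quad\forall p\in K. \tag{1}$$

We study the case $K=\mathbb R^n_>$, where (1) reduces to $E(p^*)=0$.

Konnov *et al.* (2005) treated (1) under gross substitutability, which makes $-E$ a $P_0$-mapping. They added only as many Browder–Tikhonov terms as were needed for unique solvability. We ask how far the class of consumers can be enlarged before the problem loses its structure. Convexity of the equilibrium set and efficient algorithms are known under gross substitutability (Arrow *et al.*, 1959; Codenotti *et al.*, 2005b). For CES utilities with elasticity at least $1/2$, they follow from a convex formulation in suitable powers of the prices (Codenotti *et al.*, 2005a). Toda and Walsh (2024) survey uniqueness conditions.

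There are two kinds of negative results. First, aggregate excess demand is essentially arbitrary (Sonnenschein, 1973; Mantel, 1974; Debreu, 1974), and so is the set of equilibrium prices (Mas-Colell, 1977). In these theorems the preferences are constructed to fit the target. Second, Chen *et al.* (2017) proved PPAD-hardness for CES utilities with elasticity below $1/2$. They also proved it for "non-monotone" families of utilities, *provided that linear utilities may be added*; see also (Rubinstein, 2018). The linear traders confine the prices, much as the box does in (1). Chen *et al.* asked for a complexity dichotomy covering every family, and they left open whether the linear utilities can be removed.

We answer these questions for continuous single-valued demand. The dividing condition on an individual excess demand $z$ is

$$\sum_i\sqrt{p_iq_i}\,\bigl(z_i(p)+z_i(q)\bigr)\ge0,\quad\forall p,q>0. \tag{2}$$

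Its sufficiency is elementary: it gives a connected equilibrium set and, under Lipschitz and computability assumptions, a polynomial algorithm (Theorem 1). Our contribution is the converse. Fix any one consumer who violates (2), and allow only copies of this consumer and single-minded traders, who own one good and want one other. Such traders are a standing assumption of Chen *et al.* We prove that

- the equilibrium prices of $m$ designated goods can approximate any nonempty compact subset of $\mathbb R^m_>$ in the Hausdorff metric (Theorem 2);
- finding an equilibrium to inverse polynomial accuracy is PPAD-hard (Theorem 3).

Neither theorem assumes that the consumer's demand is differentiable or computable.

The difficulty is that a violation of (2) says nothing about the consumer at other prices. Without price bounds, those prices may produce spurious equilibria. We regularize an unstable economy and lower the regularization parameter almost to its critical value. The perturbed problem is then still uniquely solvable among all positive prices, but is arbitrarily sensitive to its data. It serves as an amplifier, from which we build threshold gates. Amplifying price differences along a chain of markets is an idea of Chen *et al.* Our networks of gates are a variant of the threshold games of Papadimitriou and Peng (2021).

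In what follows, $\mathbb R^n_>$ is the open positive orthant, $\mathbf 1$ is the vector of ones, and $e^i$ is the $i$-th unit vector. Products, squares and square roots of vectors are taken coordinatewise.

## 2. Technical Preliminaries

We call $z:\mathbb R^n_>\to\mathbb R^n$ an *agent* if it satisfies the following assumptions.

**(A1)** *$z$ is continuous and positively homogeneous of degree 0, and $\langle p,z(p)\rangle=0$ for all $p$.*

**(A2)** *There is a $C>0$ such that $z_i(p)\ge-C$ for all $i$ and $p$.*

We often identify an agent with its *value mapping* $V(p)=p\,z(p)$. This mapping is homogeneous of degree 1, and $\sum_iV_i=0$.

**Definition 1.**

(a) A *copy* of $V$ is the agent $p\mapsto V(dp)$, where $d>0$, with its goods relabelled injectively into a possibly larger set. It does not trade the other goods. The copy is *rational* if $d$ is rational.

(b) The *single-minded trader* $i\to j$ of size $c>0$ sells $c$ units of good $i$ and buys good $j$. Thus $V_i=-cp_i$ and $V_j=cp_i$.

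(c) A *$z$-economy* is a finite sum $E$ of rational copies of $z$ and single-minded traders of rational sizes. A vector $p>0$ is an *equilibrium* if $E(p)=0$, and an *$\varepsilon$-equilibrium* if $E(p)\le\varepsilon\mathbf 1$.

If $z$ comes from a utility $u(x)$ and an endowment $\omega$, then the copy comes from $u(x_1/d_1,\dots,x_n/d_n)$ and $d\omega$. Positive multiples of an agent are copies of it.

**Definition 2.** An agent $z$ is *square-root monotone* if the mapping $H(y)=-y\,z(y^2)$ is monotone on $\mathbb R^n_>$.

Since $\langle H(y),y\rangle=0$, this is equivalent to (2).

**Lemma 1.** *Square-root monotonicity is preserved by sums and copies. A $C^1$ agent has this property if and only if, for each of its copies $V$, the matrix $A=\nabla V(\mathbf 1)$ satisfies*

$$\sum_{i,j}A_{ij}(u_i-u_j)^2\ge0,\quad\forall u. \tag{3}$$

*In particular, the property holds for single-minded traders and for $C^1$ agents with gross substitutability.*

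*Proof.* A change of units replaces $H(y)$ by $\sqrt d\,H(\sqrt d\,y)$. This gives the first assertion, and shows that it suffices to test $\nabla H(\mathbf 1)$ for all copies. The columns of $A$ sum to zero, and $A\mathbf 1=V(\mathbf 1)$ by Euler's theorem. Since $\nabla H(\mathbf 1)=\operatorname{diag}V(\mathbf 1)-2A$, the sum in (3) equals $\langle\nabla H(\mathbf 1)u,u\rangle$. Gross substitutability means that $A_{ij}\ge0$ for $i\ne j$. ■

**Example 1.** Consider a CES consumer with elasticity $\nu\neq1$, weights $\alpha_i$ and endowment $\omega$. Then $H=g\nabla g-g^2\nabla f/f$, where

$$g(y)=\Bigl(\sum_i\omega_iy_i^2\Bigr)^{1/2},\qquad f(y)=\Bigl(\sum_i\alpha_iy_i^{2-2\nu}\Bigr)^{1/(2-2\nu)}.$$

Both functions are homogeneous of degree 1, and $g$ is convex. If $\nu\ge1/2$, then $f$ is concave. Using primes for values at $y'$, we get

$$-\langle H(y),y'\rangle-\langle H(y'),y\rangle\ge g^2f'/f+g'^2f/f'-2gg'\ge0,$$

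so (2) holds. If $\nu<1/2$, take two goods with unit weights and $\omega=(0,1)$. Then $\sqrt t\,z_1(t,1)=t^{1/2-\nu}/(1+t^{1-\nu})$ increases near $t=0$, so (2) fails.

For a fixed $z$, we call an agent *admissible* if it is a locally uniform limit of finite sums of rational copies of $z$ that satisfy (A2) with a common constant. Sums and arbitrary copies of admissible agents are admissible.

**Lemma 2.** *If $z$ is not square-root monotone, then there is an admissible $C^\infty$ agent $V$ such that $V(\mathbf 1)=0$ and $\nabla V(\mathbf 1)$ has a positive eigenvalue.*

*Proof.* Let $U$ be the value mapping of $z$, and let $\phi$ be a smooth probability density supported near $\mathbf 1$. The agent $p\mapsto\int U(dp)\phi(d)\,\mathrm dd$ is $C^\infty$. It is admissible, being a limit of Riemann sums. It violates (2) if the support of $\phi$ is small enough. By Lemma 1, one of its copies, $\tilde U$, has a Jacobian $A=\nabla\tilde U(\mathbf 1)$ that violates (3) for some $u$. After perturbing and scaling $u$, we may assume that its entries are distinct integers.

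Take the goods to be $\mathbb Z/n\mathbb Z$, with $n$ large. Let $V$ be the sum of the $2n$ copies of $\tilde U$ with the labellings $i\mapsto t+u_i$ and $i\mapsto t-u_i$, where $t\in\mathbb Z/n\mathbb Z$. Each component of $V(\mathbf 1)$ equals $2\sum_i\tilde U_i(\mathbf 1)=0$. The vector $(\cos(2\pi t/n))_t$ is an eigenvector of $\nabla V(\mathbf 1)$. As $\sum_{i,j}A_{ij}=0$, its eigenvalue is

$$2\sum_{i,j}A_{ij}\cos\frac{2\pi(u_i-u_j)}n=-\frac{4\pi^2}{n^2}\sum_{i,j}A_{ij}(u_i-u_j)^2+O(n^{-4})>0.\qquad■$$

We also recall the problem PURE-CIRCUIT. An instance is a set of nodes, each of which is the output of exactly one gate. One must assign values in $\{0,1,\bot\}$ to the nodes so that the following rules hold, where 0 and 1 are called *pure*.

- NOT negates a pure input.
- NOR outputs 1 if both inputs are 0, and outputs 0 if some input is 1.
- PURIFY has one input and two outputs. At least one output is pure, and a pure input is copied to both.

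**Proposition 1.** (Deligkas *et al.*, 2022, Cor. 2.3) *PURE-CIRCUIT is PPAD-hard, even if all in- and out-degrees are at most 2 in the graph that joins the inputs of each gate to its outputs.*

## 3. Regularization Approach

We begin with the monotone case, where the regularization parameter can be taken arbitrarily small.

**Theorem 1.** *Let $E$ be a square-root monotone agent on $n$ goods.*

*(i) The set $\{\sqrt p\mid E(p)=0\}$ is convex.*

*(ii) Let (A2) hold with $C\ge1$, let $\varepsilon\in(0,1)$, and set $\tau=\varepsilon/(4nC)$. Suppose that $E$ has a known Lipschitz constant $\Lambda\ge1$ on $[\tau^2,1]^n$ and that an oracle evaluates $E$ to any prescribed precision. Then an $\varepsilon$-equilibrium can be found in time polynomial in $n$ and $\log(C\Lambda/\varepsilon)$.*

*Proof.* By Minty's lemma, the zeros of $H$ are the points $y>0$ such that $\langle H(w),w-y\rangle\ge0$ for all $w>0$. This proves (i).

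For (ii), let $Y=[\tau,1]^n$ and $g(y)=\max_{w\in Y}\langle H(y),y-w\rangle$. Write $E_i^\pm$ for the positive and negative parts of $E_i(y^2)$. By (A1),

$$g(y)=\sum_iy_iE_i^+(1-y_i)+\sum_iy_iE_i^-(y_i-\tau)=\sum_iy_iE_i^+-\tau\sum_iy_iE_i^-.$$

Hence $E_i\le2g/\tau$ if $y_i\le1/2$, and $E_i\le2(g+\tau nC)$ otherwise. It therefore suffices to find $y\in Y$ with $g(y)\le\theta:=\tau\varepsilon/4$.

We have $|E_i|\le nC/\tau^2$ on $[\tau^2,1]^n$. So there is a number $B$ of polynomial bit length that bounds $\|H\|$ and the Lipschitz constant of $g$ on $Y$. Set $\mu=\theta/(4n)$, and let $y^\mu$ solve the VI on $Y$ with the mapping $H(y)+\mu y$. Then $g(y^\mu)\le\theta/4$. If $y\in Y$ and $g(y)\ge\theta/2$, then

$$\langle H(y)+\mu y,\,y-y^\mu\rangle\ge\mu\|y-y^\mu\|^2\ge\mu\,(\theta/4B)^2.$$

Thus the cut through $y$ with the normal $H(y)+\mu y$ retains a ball around $y^\mu$ whose radius has polynomial bit length. This remains true if $H(y)$ is computed to polynomially many bits.

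Run the ellipsoid method (Grötschel *et al.*, 1988, Ch. 3) with these cuts and the facets of $Y$, and stop when the computed value of $g$ is at most $3\theta/4$. The part of the ball lying in $Y$ is never removed, so the method stops after polynomially many steps. ■

We now turn to the non-monotone case and consider the equation

$$\Psi_s(p):=p-sV(p)=q,\qquad p>0. \tag{4}$$

Up to the factor $s$, the mapping $\Psi_s$ is the Browder–Tikhonov regularization of $-V$ with the parameter $1/s$. Note that $\sum_ip_i=\sum_iq_i$ in (4).

For a fixed $q$, uniqueness may be lost as $s$ grows because new solutions appear far from the old one, which need not become sensitive. We avoid this by letting $q$ range over a cone that shrinks as $s$ grows.

**Proposition 2.** *Let $V$ be a $C^\infty$ agent such that $V(\mathbf 1)=0$ and $\nabla V(\mathbf 1)$ has a positive eigenvalue. Then there exist $s>0$ and an open convex cone $\Gamma\subset\mathbb R^n_>$ such that (4) has exactly one solution $P(q)$ for each $q\in\Gamma$. The mapping $P$ is $C^\infty$, and*

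*(a) for some $q\in\Gamma$ with $\sum_lq_l=1$ and some indices $i,j,j'$, we have $q_i\,\partial_iP_j(q)>8$ and $q_i\,\partial_iP_{j'}(q)<-8$;*

*(b) $P$ is not affine.*

*Proof.* Let $1/s_0$ be the positive eigenvalue. Write $V(p)=p\,\zeta(p)$, where $\zeta_i\ge-C$, and choose $b>0$ such that $b\exp(Cs_0)<1/n$. For $0\le s\le s_0$, set

$$\Gamma_s=\Bigl\{q>0\;\Big|\;q_i\ge b\exp(Cs)\sum_lq_l\ \ \forall i\Bigr\},\qquad\Omega_s=\{p>0\mid\Psi_s(p)\in\Gamma_s\}.$$

We claim that

$$\Psi_t(\Omega_s)\subseteq\operatorname{int}\Gamma_t\qquad\text{for }0\le t<s. \tag{5}$$

Indeed, let $p\in\Omega_s$. Then $1-s\zeta_i(p)>0$, and

$$1-s\zeta_i(p)<\bigl(1-t\zeta_i(p)\bigr)\exp\bigl(C(s-t)\bigr).$$

This is clear if $\zeta_i\ge0$. Otherwise it follows from $1+s|\zeta_i|\le(1+t|\zeta_i|)(1+(s-t)C)$. Multiplying by $p_i$ gives (5). In particular, $\Omega_s\subseteq\Omega_0=\Gamma_0$.

It follows that the set of pairs $(s,p)$ with

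$$0\le s\le s_0,\quad p\in\Omega_s,\quad\sum_lp_l=1,\quad\det\nabla\Psi_s(p)=0$$

is compact. It contains $(s_0,\mathbf 1/n)$. Let $(s^*,p^*)$ be an element with the least first component. Clearly, $s^*>0$.

Fix $s<s^*$ and $q\in\Gamma_s$. For $0\le t\le s$, we have $q\in\Gamma_t$, so every solution of $\Psi_t(p)=q$ belongs to $\Omega_t$. These solutions lie in a fixed compact subset of $\mathbb R^n_>$. They are regular, because $t<s^*$ and $\nabla\Psi_t$ is homogeneous of degree 0. By compactness and the implicit function theorem, their number is locally constant in $t$. It equals one at $t=0$, and hence also at $t=s$. This defines a smooth inverse $P$ on $\Gamma=\operatorname{int}\Gamma_s$.

By (5), the point $q=\Psi_s(p^*)$ lies in $\Gamma$. It satisfies $\sum_lq_l=1$ and $q\ge b\mathbf 1$, and

$$\nabla P(q)=\nabla\Psi_s(p^*)^{-1}.$$

The norm of this matrix tends to infinity as $s\nearrow s^*$. Each of its columns sums to one. Hence, for $s$ close to $s^*$, some column has both a very large positive entry and a very large negative entry. This proves (a).

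Finally, fix $\tau>0$ such that $\mathbf 1+\tau e^i\in\operatorname{int}\Gamma_{s_0}$ for all $i$. At these points and at $\mathbf 1$, we have $0<P_j\le n+\tau$. If $P$ were affine, all entries of $\nabla P$ would be at most $(n+\tau)/\tau$ in absolute value. This fails for $s$ close to $s^*$. ■

## 4. Circuits of Traders

Throughout this section, $z$ is a fixed agent that is not square-root monotone. Good 0 is the numeraire, and $p_0=1$.

**Definition 3.** A *circuit* has an *input* good $a$ and a finite set $W$ of further goods, one of which is the *output* $o$. It consists of an admissible agent on $W$ and finitely many single-minded traders on $W\cup\{0,a\}$, subject to two conditions:

(a) nobody buys $a$, and the traders selling $a$ have total size 1;

(b) there is a trader $0\to w$ for each $w\in W$, and a trader $w\to0$ for each $w\in W\cup\{a\}$ other than $o$.

Let $F$ be the total value mapping. An *$\varepsilon$-state* is a vector $p>0$ such that

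$$|F_o(p)-p_o|\le\varepsilon,\qquad|F_w(p)|\le\varepsilon\quad\forall w\in W\setminus\{o\}.$$

A *state* is a 0-state. The circuit is *rational* if it is a $z$-economy.

The term $-p_o$ stands for one unit of the output, sold by traders outside the circuit. What those traders buy does not affect the equations. This is why circuits can be connected without acting back on each other.

Let $c_w$ be the size of $0\to w$, and let $c=\sum_wc_w$. Let $c'\le1$ be a positive lower bound on the sizes of the traders $w\to0$. Set $\tilde F=F-p_oe^o$. For a suitable constant $C'\ge1$, (A2) and the Walras law give

$$\tilde F_w(p)\ge c_w-C'p_w,\qquad\sum_{w\in W}\tilde F_w(p)\le c+p_a-p_o-c'\sum_{w\in W\setminus\{o\}}p_w. \tag{6}$$

**Lemma 3.** *Let $p_a$ range over a bounded set.*

*(i) For small $\varepsilon$, the vectors $(p_w)_{w\in W}$ of all $\varepsilon$-states lie in a compact subset of $\mathbb R^W_>$. Every $\varepsilon$-state satisfies $p_o\le c+p_a+|W|\varepsilon$.*

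*(ii) For large $R$, the mapping $T_w(p)=p_w+\tilde F_w(p)/C'$ takes the set $\{p\in\mathbb R^W\mid p_w\ge c_w/C'\ \forall w,\ \sum_wp_w\le R\}$ into itself. Hence a state exists for every input price.*

*Proof.* Part (i) is immediate from (6). Also by (6), $T_w\ge c_w/C'$ and

$$\sum_wT_w\le(1-c'/C')\sum_wp_w+(c+p_a)/C'.$$

This gives the invariance in (ii), and Brouwer's theorem gives a state. ■

Let $f$ be a smooth function near 0 with $f(0)=0$. We say that a circuit *realizes* $f$ if, for all sufficiently small $|\xi|$, *every* state with $p_a=1+\xi$ has $p_o=1+f(\xi)$.

**Lemma 4.** *For each real $\alpha$, some circuit realizes a function $L_\alpha(\xi)=\alpha\xi+O(\xi^2)$. Some circuit realizes a function $h_0(\xi)=2(\xi-\xi^3)+O(\xi^4)$.*

*Proof.* We use four constructions, omitting traders of size zero.

*Affine circuits.* Traders $a\to o$, $a\to0$ and $0\to o$ of sizes $\alpha\in[0,1)$, $1-\alpha$ and $\beta>0$ give $p_o=\alpha p_a+\beta$. With $\beta=1-\alpha$, they realize $\alpha\xi$.

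*Series connection.* Identifying the output of one circuit with the input of another realizes the composition of their functions.

*Parallel connection.* Suppose that $f$ and $g$ are realized by circuits with inputs $a',a''$ and outputs $o',o''$. Add traders of size $1/3$ from $a$ to each of $a',a'',0$, and from each of $o',o'',0$ to $o$. Add traders of size $2/3$ from 0 to $a',a''$, and from $o',o''$ to 0. This realizes

$$(f\oplus g)(\xi)=\tfrac13\bigl(f(\xi/3)+g(\xi/3)\bigr).$$

*Regularized circuits.* Take $V$ from Lemma 2, and $s,\Gamma,P$ from Proposition 2. Let $q\in\Gamma$ with $\sum_iq_i=1$, let $0\le e\le q/2$, and fix an index $j$. Place the agent $sV$ on the goods $1,\dots,n$, and add the following traders:

- $a\to i$ of size $e_i$ and $0\to i$ of size $q_i-e_i$, for each $i$;
- $a\to0$ of size $1-\sum_ie_i$, and $i\to0$ of size 1 for each $i\ne j$;
- $j\to0$ and $j\to o$, each of size $1/2$, and $0\to o$ of size $1-P_j(q)/2$.

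The equations for the goods $1,\dots,n$ read $\Psi_s(p)=q+\xi e$. So this circuit realizes $\frac12\bigl(P_j(q+\xi e)-P_j(q)\bigr)$.

By Proposition 2(a), with $e=q_ie^i/2$, we obtain a slope above 2 and a slope below $-2$. Composing these functions with each other and with affine circuits gives every $L_\alpha$.

By Proposition 2(b) and homogeneity, some $P_j$ has a nonzero Hessian at a point $q$ with $\sum_iq_i=1$. Its quadratic form cannot vanish on the whole box $0\le e\le q/2$. Hence we can realize some $g(\xi)=g_1\xi+g_2\xi^2+O(\xi^3)$ with $g_2\ne0$.

The functions $g(\xi/2)\oplus L_{-g_1/2}$ and $\frac12g(\xi)\oplus L_{-g_1/2}$ have slope zero and different quadratic coefficients. At least one of these coefficients is nonzero. Composing with a suitable $L_\alpha$, we realize $S_\beta(\xi)=\beta\xi^2+O(\xi^3)$ for every real $\beta$.

Next, $(\xi/2)\oplus S_\beta=\xi/18+\beta\xi^2/27+O(\xi^3)$. Therefore the function

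$$\bigl(S_1\circ((\xi/2)\oplus S_\beta)\bigr)\oplus S_{-1/324}$$

has no linear or quadratic term, and its cubic coefficient is a nonconstant affine function of $\beta$. Thus we realize $N_\gamma(\xi)=\gamma\xi^3+O(\xi^4)$ for every real $\gamma$.

Finally, $L_{18}\oplus(S_\beta\oplus N_\gamma)$ has slope 2. Choose $\beta$ to cancel its quadratic coefficient, and then choose $\gamma$ to make its cubic coefficient $-2$. ■

We now obtain a gate that is arbitrarily sharp and has fixed output levels.

**Proposition 3.** *There are rational numbers $r,\rho\in(0,1)$, and constants $c_\eta\ge2$ for $\eta\in(0,1)$, with the following property. For each $\eta\in(0,1)$, $\delta\in(0,1/2)$ and $\sigma=\pm1$, there exist a rational circuit and an $\varepsilon>0$ such that every $\varepsilon$-state satisfies:*

*(i) $p_o\le c_\eta\log(1/\delta)+p_a$;*

*(ii) if $|p_a-1|\le\rho$, then $x=(p_o-1)/r$ lies in $[-\eta,1+\eta]$, and*

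$$\sigma(p_a-1)\ge\delta\ \Rightarrow\ x\ge1-\eta,\qquad\sigma(p_a-1)\le-\delta\ \Rightarrow\ x\le\eta.$$

We call such a circuit a *comparator* with accuracy $\eta$, window $\delta$ and sign $\sigma$.

*Proof.* Choose $\rho_0<1/2$ so small that on $[-\rho_0,\rho_0]$ the realization of $h_0$ is valid, $h_0$ is increasing, and $h_0(\xi)/\xi$ strictly decreases as $\xi$ moves away from 0. An affine circuit placed after $h_0$ gives $h=\frac{1+\mu}2h_0$. Fix $\mu\in(0,1)$ so small that $|h(\pm\rho_0)|<\rho_0$.

Then $h$ maps $[-\rho_0,\rho_0]$ increasingly into itself and has exactly three fixed points $\xi_-<0<\xi_+$. Its iterates converge to $\xi_+$ on $(0,\rho_0]$ and to $\xi_-$ on $[-\rho_0,0)$. Fix a rational $r\in(0,\xi_+-\xi_-)$. Fix also a rational $\rho\in(0,\rho_0]$ such that, on $[-\rho,\rho]$, the realization of $L_{-1}$ is valid, $|L_{-1}|\le\rho_0$, and $L_{-1}(\xi)/\xi\le-1/2$.

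Connect $k$ circuits for $h$ in series, preceded by $L_{-1}$ if $\sigma=-1$. End with the affine circuit that sends the prices $1+\xi_-$ and $1+\xi_+$ to $1$ and $1+r$. Since $h(\xi)/\xi\ge1+\mu/2$ near 0, some $k=O_\eta(\log(1/\delta))$ ensures that all states satisfy (ii) with $\eta/2$ in place of $\eta$. The constant $c$ of this circuit in (6) is $O_\eta(\log(1/\delta))$.

Now approximate this circuit by a sequence of rational circuits. Keep the same single-minded traders, with convergent rational sizes that obey Definition 3(a). Replace the admissible agent by the sums that approximate it. The estimates (6) hold uniformly along the sequence.

Suppose that these circuits had $\varepsilon$-states violating (ii), with $\varepsilon\to0$. By the uniform estimates, a subsequence would converge to a state of the original circuit. That state would violate (ii) for $\eta/2$, a contradiction. So (ii) holds for some rational circuit of the sequence and all small $\varepsilon$. Part (i) follows from Lemma 3(i). ■

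**Definition 4.** A *network* has a finite set of nodes. Each node $v$ carries a function

$$\ell_v(x)=\sigma_v\Bigl(\sum_uw_{vu}x_u-\theta_v\Bigr),$$

with $\sigma_v=\pm1$, rational $w_{vu}\ge0$ and rational $\theta_v$. The network is *$D$-bounded* if all row and column sums of $(w_{vu})$, and all $|\theta_v|$, are at most $D$.

An *$\eta$-solution* is a vector $x$ with entries in $[-\eta,1+\eta]$ such that $\ell_v(x)\ge\eta$ implies $x_v\ge1-\eta$, and $\ell_v(x)\le-\eta$ implies $x_v\le\eta$.

A *strict pattern* is a 0–1 vector $\bar x$ such that $(2\bar x_v-1)\ell_v(\bar x)\ge(D+1)\eta$ for all $v$.

Given $D\ge1$ and $\eta\in(0,1)$, choose a rational $\kappa>0$ so small that, with $\delta=\kappa r\eta/2$,

$$\kappa D\le1/4,\qquad\kappa D\bigl(2c_\eta\log(1/\delta)+5\bigr)+\delta\le\rho. \tag{7}$$

Fix comparators of both signs with accuracy $\eta$ and window $\delta$. Let $\varepsilon_0$ be the minimum of $\delta$ and their two tolerances $\varepsilon$. These data depend only on $z$, $D$ and $\eta$.

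To a $D$-bounded network we associate the following $z$-economy $E$. For each node $v$, take a separate comparator of sign $\sigma_v$, with input $a_v$ and output $v$. Add the traders

- $u\to a_v$ of size $\kappa w_{vu}$;
- $u\to0$ of size $1-\kappa\sum_vw_{vu}\ge1/2$;
- $0\to a_v$ of size $1-\kappa\sum_uw_{vu}-\kappa r\theta_v\ge1/2$.

Exactly one unit of each good $v$ is sold by these traders. For a price vector $p$, write $x_v=(p_v-1)/r$.

**Proposition 4.**

*(i) If $|p_wE_w(p)|\le\varepsilon_0$ for all goods $w\ne0$, then $x$ is an $\eta$-solution.*

*(ii) For each strict pattern $\bar x$, there is an equilibrium with $\|x-\bar x\|_\infty\le\eta$.*

*Proof.* The value of the excess demand for $a_v$ is $\pi_v-p_{a_v}$, where

$$\pi_v=1+\kappa\Bigl(\sum_uw_{vu}(p_u-1)-r\theta_v\Bigr)=1+\kappa r\sigma_v\ell_v(x).$$

(i) Each comparator is in an $\varepsilon_0$-state, and $|p_{a_v}-\pi_v|\le\delta$. Let $M=\max\{1,\max_vp_v\}$. Then

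$$|p_{a_v}-1|\le\kappa D(M+1)+\delta. \tag{8}$$

In particular, $p_{a_v}\le2+M/2$. Proposition 3(i) now gives $M\le2c_\eta\log(1/\delta)+4$. By (7) and (8), $|p_{a_v}-1|\le\rho$, so Proposition 3(ii) applies at every node. If $\ell_v(x)\ge\eta$, then $\sigma_v(p_{a_v}-1)\ge\kappa r\eta-\delta=\delta$, and hence $x_v\ge1-\eta$. The other implication is symmetric.

(ii) Let $Q_v=1+\sigma_v(2\bar x_v-1)[\delta,\rho]$. Consider the mapping that acts as $T$ from Lemma 3 on the goods of each comparator and replaces $p_{a_v}\in Q_v$ by the projection of $\pi_v$ onto $Q_v$. It has a fixed point by Brouwer's theorem.

At this point every comparator is in a state, so $\|x-\bar x\|_\infty\le\eta$. Hence $(2\bar x_v-1)\ell_v(x)\ge\eta$. Also $|\pi_v-1|\le3\kappa D\le\rho$. Thus $\pi_v\in Q_v$, and so $p_{a_v}=\pi_v$. All markets other than that of good 0 clear, and this one clears by the Walras law. ■

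## 5. Application to Equilibrium Price Sets

By Lemma 1 and Theorem 1(i), the equilibrium set of every $z$-economy is connected if $z$ is square-root monotone. Otherwise it is, up to approximation, unrestricted.

**Theorem 2.** *Let $z$ be an agent that is not square-root monotone. Let $X\subset\mathbb R^m_>$ be nonempty and compact, and let $\gamma>0$. Then there is a $z$-economy $E$, on the goods $0,1,\dots,m$ and finitely many auxiliary goods, such that the set*

$$\{(p_1,\dots,p_m)\mid E(p)=0,\ p_0=1\}$$

*is at Hausdorff distance less than $\gamma$ from $X$.*

*Proof.* Choose rational points $c^1,\dots,c^L>0$ forming a set at Hausdorff distance less than $\gamma/2$ from $X$. With $r$ from Proposition 3, choose $J\ge2$ so large that $(1+r)^{-J}\sum_l\|c^l\|<\gamma/4$. Set $D=L+3$, and let $\eta\le1/(4D+4)$ be small.

*Step 1: selecting a point.* Take a network with nodes $b_l,y_l,n_l$ for $l<L$, and $d_l$ for $l\le L$. Set

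$$\ell_{b_l}=x_{b_l}-\tfrac12,\qquad\ell_{y_l}=x_{b_l}-\tfrac34,\qquad\ell_{n_l}=-\bigl(x_{b_l}-\tfrac34\bigr),$$

$$\ell_{d_l}=x_{y_l}+\sum_{k<l}x_{n_k}-l+\tfrac12\quad(l<L),\qquad\ell_{d_L}=\sum_{k<L}x_{n_k}-L+\tfrac32.$$

In an $\eta$-solution, each $x_{b_l}$ is within $\eta$ of $0$, $1/2$ or $1$. Hence $x_{y_l}$ and $x_{n_l}$ are within $\eta$ of complementary bits. It follows that exactly one $x_{d_l}$ is within $\eta$ of 1, and the others are within $\eta$ of 0. We call this index $l$ *selected*.

Every 0–1 assignment to the nodes $b_l$ extends to a strict pattern. By Proposition 4, each equilibrium of the associated economy selects an index, and each index is selected by some equilibrium.

*Step 2: enlarging the price differences.* For each $l$, we construct goods $g_0,\dots,g_J$, where $g_0=0$ and $g_1=d_l$. The ratios $R_k=p_{g_k}/p_{g_{k-1}}$ will all be within $\eta r$ of $1+r$ if $l$ is selected, and within $\eta r$ of 1 otherwise. This holds for $R_1$ by Step 1.

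Let $\theta=1/(1+r/2)$. Stage $k$, for $1\le k<J$, is a comparator with accuracy $\eta$, window $\rho r/12$, sign $-1$ and output $g_{k+1}$, in which every trader $0\to w$ is replaced by $g_k\to w$. Its input $a$ is bought by traders $g_{k-1}\to a$ and $g_k\to a$ of sizes $\rho$ and $1-\rho\theta$.

By homogeneity, the markets of the goods in this stage clear exactly when their prices, divided by $p_{g_k}$, form a state of the comparator with the input

$$p_a/p_{g_k}=1+\rho\,(1/R_k-\theta).$$

Since $\eta\le1/4$ and $r<1$, the number $1/R_k-\theta$ lies in $[-1,-r/12]$ if $l$ is selected, and in $[r/12,1]$ otherwise. Proposition 3(ii) therefore passes the required property from $R_k$ to $R_{k+1}$.

*Step 3: the designated goods.* Write $g_J^l$ for the last good of the $l$-th chain. For $i=1,\dots,m$, add traders $g_J^l\to i$ of sizes $c^l_i(1+r)^{-J}$, and a trader $i\to0$ of size 1. The market for good $i$ clears exactly when

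$$p_i=(1+r)^{-J}\sum_lc_i^l\,p_{g_J^l}. \tag{9}$$

It remains to arrange the supplies assumed by these equations. Multiply all traders of stage $k$, including the copies of $z$, by a rational $\lambda_k>0$, and multiply those of Step 3 by $\lambda_J$. The equations of stage $k$ are unchanged if exactly $\lambda_k$ units of its output $g_{k+1}$ are sold outside it. Choose $\lambda_1,\lambda_2,\dots$ successively so small that the later traders sell less than $1/2$ of $g_1$, and less than $\lambda_k$ of $g_{k+1}$. Reduce the trader $g_1\to0$ by the amount used, and let a trader $g_{k+1}\to0$ sell the remainder of $g_{k+1}$.

The equations of all goods in the network, except the numeraire, are now unchanged. So every equilibrium of the whole economy restricts to an equilibrium of the network economy. Conversely, every equilibrium of the network economy extends stage by stage, by Lemma 3(ii). In both directions the numeraire market clears by the Walras law.

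If $l$ is selected, then $p_{g^l_J}\to(1+r)^J$ and $p_{g^k_J}\to1$ for $k\ne l$, uniformly as $\eta\to0$. Since $r$ and $J$ do not depend on $\eta$, (9) shows that $(p_1,\dots,p_m)$ is within $\gamma/2$ of $c^l$ when $\eta$ is small. ■

## 6. Application to the Complexity of Equilibria

**Theorem 3.** *Let $z$ be a fixed agent that is not square-root monotone. There is a constant $c>0$ such that finding a $(c/n)$-equilibrium of a $z$-economy with $n$ goods is PPAD-hard. This holds even if all copies and sizes are taken from a fixed finite list and each good $w\ne0$ has traders $0\to w$ and $w\to0$.*

*Proof.* Take an instance as in Proposition 1, and form a 2-bounded network on its nodes.

- The output of NOT with input $u$ gets the function $-(x_u-\frac12)$.
- The output of NOR with inputs $u,u'$ gets $-(x_u+x_{u'}-\frac12)$.
- The outputs of PURIFY with input $u$ get $x_u-\frac13$ and $x_u-\frac23$.

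Let $\eta=1/10$. Read $x_v\le\eta$ as 0, $x_v\ge1-\eta$ as 1, and all other values as $\bot$. Then every $\eta$-solution satisfies all the gates. For PURIFY, note that $x_u$ cannot be within $\eta$ of both thresholds.

The two comparators for $D=2$ and $\eta=1/10$ are fixed finite objects. So the associated economy $E$ has linear size and can be written down in polynomial time, without evaluating $z$.

Let $p$ be an $\varepsilon$-equilibrium with $\varepsilon\le1$ and $p_0=1$. Only single-minded traders deal in the numeraire. They supply $O(n)$ units of it, and each trader $w\to0$ has size at least a fixed positive constant. Hence $E_0(p)\le1$ implies $\sum_wp_w\le C_1n$ for a constant $C_1$.

Now $p_wE_w(p)\le\varepsilon p_w$ for every $w$, and these values sum to zero. Therefore $|p_wE_w(p)|\le\varepsilon C_1n$. If $\varepsilon\le\varepsilon_0/(C_1n)$, Proposition 4(i) gives an $\eta$-solution. ■

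We translate this into the setting of Chen *et al.* (2017). There, $\mathcal U$ is a countable family of continuous, quasi-concave, locally non-satiated utilities that contains a strictly increasing function of one variable. A *$\mathcal U$-trader* has a rational endowment and applies a member of $\mathcal U$ to some of the goods, measured in rational units. One is given a strongly connected market of such traders and an integer $k$ in unary. The task is to find prices at which each excess demand is at most $1/k$ times the total supply of the good.

**Corollary 1.** *Suppose that every $\mathcal U$-trader has single-valued continuous demand at positive prices.*

*(i) If some $\mathcal U$-trader violates (2), the problem is PPAD-hard for markets consisting of $\mathcal U$-traders alone.*

*(ii) Otherwise it is solvable in polynomial time, provided that excess demands can be evaluated to any precision in polynomial time and have Lipschitz constants on $[\tau,1]^n$ at most $2^{\mathrm{poly}(\mathrm{size},\,\log(1/\tau))}$.*

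*Proof.* Single-minded traders of rational sizes, and rational copies of $\mathcal U$-traders, are $\mathcal U$-traders. The markets in Theorem 3 are strongly connected, and their total supplies are $O(n)$. Their approximate equilibria have positive prices, because every good is wanted by a single-minded trader. This gives (i) with $k=O(n^2)$. Part (ii) follows from Lemma 1 and Theorem 1(ii). ■

Chen *et al.* call a family *non-monotone* if some market built from it has $E_1(p)\ge0$ and $\partial_1E_1(p)>0$ at some $p>0$. Then $\sqrt{p_1}E_1$ is locally increasing in $p_1$, so one of the traders violates (2). For single-valued demand, Corollary 1 thus gives their general hardness theorem without linear utilities and without their computability assumption. By Example 1, it also contains their hardness theorem for CES utilities. The next example shows that it covers further families.

**Example 2.** Let $\mathcal U$ consist of a one-variable utility and $u(x)=\min\{\sqrt{x_1x_2},\sqrt{x_3x_4}\}$. A consumer with the utility $u$ spends the share

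$$\alpha=\frac{\sqrt{p_1p_2}}{2\sqrt{p_1p_2}+2\sqrt{p_3p_4}}\le\frac12$$

on good 1. If $I$ is the value of the endowment in the other goods, then

$$\sqrt{p_1}\,z_1=\omega_1\sqrt{p_1}\,(\alpha-1)+I\alpha/\sqrt{p_1}.$$

Both terms are nonincreasing in $p_1$, since $p_1\partial_1\alpha\le\alpha/2$. By symmetry, and by a direct check for the remaining goods and traders, $\sqrt{p_i}E_i$ is nonincreasing in $p_i$ in every market built from $\mathcal U$. So this family is not non-monotone in the above sense.

However, for $\omega=(0,0,1,1)$ and $p=(t,t,1,1)$, we have $\sqrt t\,z_1=\sqrt t\,z_2=\sqrt t/(1+t)$, which increases for $t<1$. Thus (2) fails, and Theorems 2 and 3 apply.

## 7. Concluding Remarks

For continuous single-valued demand, square-root monotonicity determines what a consumer can generate together with single-minded traders. If it holds, all equilibrium sets are connected and, under the assumptions of Theorem 1(ii), regularization gives a polynomial algorithm. If it fails at a single pair of prices, the same regularization near its critical parameter produces approximately arbitrary equilibrium sets and PPAD-hard problems.

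Our constructions use auxiliary goods, and Theorem 2 is an approximation result. We have not treated set-valued demand, such as that of piecewise linear utilities. We also do not know whether the single-minded traders can be dispensed with.
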